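# Geodesic Horizons: The Injectivity Radius and Proper Distance-Based Losses for Engression on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative regression for angles can be trained with energy scores built from the geodesic distance, and the same recipe is wanted for tori, pose spaces and other manifolds. Its reach is determined here for every closed connected Riemannian manifold of dimension at least two. Suppose that a proper loss is a $C^1$ function of the mutual distances among the outcome and any fixed number of model draws. It is proved that all point forecasts that miss by at least the injectivity radius then receive the same loss. This radius is attained by a strictly proper two-draw score. Hence such a loss can increase strictly with the error exactly when the injectivity radius equals the diameter.

For energy scores with a continuous transform, differentiability can be replaced by a Hölder bound at the origin with exponent above $1/2$, and this exponent is sharp for surfaces. Continuity alone suffices on flat tori of dimension at least three and on pose spaces of objects with finite symmetry. Finally, the barrier is removed by letting the number of draws grow. On every compact metric space, a strictly proper score is constructed from distances alone, and its value at a point forecast is the distance itself.

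## 1 Introduction

Many responses take values in a compact manifold. Several angles measured together form a point of a torus, and the orientation of a rigid body is a point of $SO(3)$ or of a quotient of it. Engression (Shen and Meinshausen, 2025) learns a conditional distribution by drawing from a generator and scoring the draws against the outcome. Pathak, Roy and Chakraborty (2026) adapted it to the circle. Their loss applies a transform $\mathcal F$ to the geodesic distance inside the energy score, and their population guarantee rests on the strict propriety of this loss. They name spheres, tori and general manifolds as the next step.

To see what can go wrong, consider the pose of a table with two-fold rotational symmetry. Errors range from $0^\circ$ to $180^\circ$, and one would like a larger error to cost more. We show that every proper energy score with a continuous $\mathcal F$ gives a point forecast that is off by $90^\circ$ the same loss as one that is upside down. Passing to more draws, combined by any $C^1$ function of their mutual distances, does not help. The threshold $90^\circ$ is the injectivity radius of the pose space.

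The contributions are as follows. Items (a)–(c) concern closed connected manifolds of dimension at least two.

- (a) *A horizon for any number of draws.* Every proper $C^1$ loss based on the geodesic distances among the outcome and finitely many draws is constant, for point forecasts, beyond the injectivity radius (Theorem 1).
- (b) *Attainment and classification.* Every manifold carries a strictly proper energy score that increases strictly up to that radius (Theorem 2). This identifies the manifolds on which a loss as in (a) can rank all errors (Corollary 1).
- (c) *Rough transforms.* For energy scores with continuous $\mathcal F$, the horizon persists under a Hölder condition at the origin or a condition on conjugate points (Theorem 3). This gives all such proper scores on flat tori of dimension at least three (Corollary 2).
- (d) *A score without a horizon.* One distance-only construction is strictly proper on all compact metric spaces. No continuous loss with a fixed number of draws has this property (Theorem 4).

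### 1.1 Background

An energy score is proper exactly when $\mathcal F(\mathrm d)$ is conditionally negative definite (Gneiting and Raftery, 2007; Steinwart and Ziegel, 2021). On spheres and projective spaces, harmonic analysis describes all such $\mathcal F$ (Schoenberg, 1942; Gangolli, 1967; Gneiting, 2013).

On other manifolds, the results known to us concern particular transforms:

- The distance itself fails on closed manifolds of dimension at least two that are not simply connected (Hjorth, Kokkendorff and Markvorsen, 2002; Venet, 2016a).
- All its positive powers fail on the cylinder (Venet, 2016b).
- Gaussian kernels fail on large classes of manifolds (Feragen, Lauze and Hauberg, 2015; Li, 2023; Da Costa et al., 2023).

Spectral kernels avoid these failures (Borovitskiy et al., 2020), but in general they are not functions of the distance.

The closest analytic work is that of Gimperlein, Goffeng and Louca (2022). They show that $e^{-R\mathrm d}$, cut off near the diagonal, is an elliptic operator with positive symbol. They also observe that the remaining part is not negligible on tori and real projective spaces. Our proofs compare the same two parts, for unknown transforms and for losses that are not kernel scores.

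### 1.2 Organization and Notations

Section 2 defines the losses, Section 3 states the theorems, Section 4 treats tori and pose spaces, and Section 5 lists what remains open. Proofs are in the Appendix.

Unless stated otherwise, $M$ is a smooth closed connected Riemannian manifold of dimension $n\ge2$. It has distance $\mathrm d$, injectivity radius $\rho$, diameter $\Delta$ and unit tangent bundle $SM$. For a unit vector $v\in S_pM$, we write:

- $c(v)$ for the last time up to which the geodesic $\exp_p(tv)$ minimizes;
- $\zeta(v)=\exp_p(c(v)v)$ for its cut point;
- $k(v)\in\{0,\dots,n-1\}$ for the dimension of the kernel of $d\exp_p$ at $c(v)v$.

The function $c$ is continuous and $SM$ is connected, so $c(SM)=[\rho,\Delta]$. The set of points joined to $p$ by at least two minimizing geodesics is $\Sigma_p$. Sobolev spaces on $M$ are $H^s$, and $W_1$ is the Wasserstein distance. A finite signed measure is *balanced* if its total mass is zero.

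## 2 Methodology

**Definition 1.** An *$m$-draw geodesic loss* is a scoring rule
$$S(P,y)=\mathbf E\,L\big((\mathrm d(Y_i,Y_j))_{0\le i<j\le m}\big),\qquad Y_0=y,\quad Y_1,\dots,Y_m\ \text{i.i.d.}\sim P,$$
where $L$ is continuous on $[0,\Delta]^{m(m+1)/2}$. We call it a *$C^1$ loss* if $L$ is continuously differentiable on this closed cube. Its *point loss* is the function $\phi$ with $S(\delta_x,y)=\phi(\mathrm d(x,y))$.

Write $S(P,Q)=\int S(P,y)\,Q(dy)$. The loss is *proper* if $S(Q,Q)\le S(P,Q)$ for all Borel probability measures $P,Q$. It is *strictly proper* if, in addition, equality forces $P=Q$.

A generator $g(x,\varepsilon)$ induces conditional laws $P_g(\cdot|x)$, and population engression minimizes $\mathbf E\,S(P_g(\cdot|X),Y)$. Under strict propriety and correct specification, it recovers $P_{Y|X}$ almost surely.

The score of Pathak et al. (2026), transferred to $M$, is the two-draw loss
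$$S_{\mathcal F}(P,y)=\mathbf E\,\mathcal F(\mathrm d(y,Y_1))-\tfrac12\mathbf E\,\mathcal F(\mathrm d(Y_1,Y_2)).$$
Throughout, $\mathcal F$ is continuous on $[0,\Delta]$ with $\mathcal F(0)=0$, so the point loss is $\mathcal F$. Expanding gives
$$S_{\mathcal F}(P,Q)-S_{\mathcal F}(Q,Q)=\tfrac12B(P-Q,P-Q),\qquad B(\tau,\sigma)=-\iint\mathcal F(\mathrm d)\,d\tau\,d\sigma.\tag{2.1}$$

### 2.1 A Score Built from Virtual Centres

Here $(M,\mathrm d)$ may be any compact metric space. For a compact $A\subseteq M$, let $\mathcal K(A)$ consist of the functions $f:A\to[0,\operatorname{diam}A]$ with
$$|f(x)-f(x')|\le \mathrm d(x,x')\le f(x)+f(x').$$
Such a function lists the distances to a point that could be adjoined to $A$ (Katětov, 1988). The set $\mathcal K(A)$ is compact in the uniform norm. For $\lambda>0$ and a probability measure $\mu$ on $\mathcal K(A)$, put
$$s_\mu(x)=-\lambda\log\int e^{-f(x)/\lambda}\,\mu(df).$$

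Given $P$ with support $A$, choose $\mu$ to minimize $\int s_\mu\,dP$. A minimizer exists by compactness. The resulting function $s_{P,\lambda}=s_\mu$ is unique on $A$, because it is continuous and $-\log$ is strictly convex. Define
$$S_\lambda(P,y)=\min_{x\in A}\{s_{P,\lambda}(x)+\mathrm d(x,y)\},\qquad S^\star=\sum_{j\ge1}\frac{S_{2^{-j}}}{j(j+1)}.$$
This score uses only $P$ and the distances within $A\cup\{y\}$. Its $m$-draw version is $S^\star_m(P,y)=\mathbf E\,S^\star(\widehat P_m,y)$, where $\widehat P_m$ is the empirical measure of $m$ draws from $P$.

The inner problem is the variational form of rate–distortion theory (Blahut, 1972; Csiszár, 1974), with $\mathcal K(A)$ as the reproduction alphabet. Scoring by a Bayes act is a standard source of proper rules (Dawid, 2007). Mensch, Blondel and Peyré (2019) obtain related soft-minimum losses under a positive definiteness assumption, which is not made here.

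## 3 The Horizon of Geodesic Losses

### 3.1 Losses with Any Number of Draws

The first result needs no assumption on the curvature or topology of $M$, and none on the monotonicity of the loss.

**Theorem 1 (Horizon).** *Let $S$ be a proper $C^1$ geodesic loss on $M$ with any number $m\ge1$ of draws.*

*(A) Its point loss $\phi$ is constant on $[\rho,\Delta]$.*

*(B) Unless $M$ is isometric to a round sphere, $\phi'(\Delta)=0$.*

Part (B) adds information when $\rho=\Delta$.

The mechanism is as follows. Propriety gives a Cauchy–Schwarz inequality for perturbations of the forecast. Move mass by a distance $h$ at a point $p$ and at a point of $\Sigma_p$. Because the distance has a kink there, the two perturbations interact at order $h\phi'$. However, perturbations at distinct nearby points of $\Sigma_p$ become orthogonal as $h\to0$, and one vector cannot be correlated with all of them.

### 3.2 Attainment and Classification

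**Theorem 2 (The horizon is attained).** *On every $M$ there are $c_0>0$ and $\mathcal F\in C^\infty[0,\Delta]$, with $\mathcal F'>0$ on $[0,\rho)$, such that*
$$S_{\mathcal F}(P,Q)-S_{\mathcal F}(Q,Q)\ge c_0\|P-Q\|^2_{H^{-(n+1)/2}}\qquad\text{for all }P,Q.$$
*In particular, $S_{\mathcal F}$ is strictly proper.*

Theorems 1 and 2 immediately give the following classification.

**Corollary 1.** *The following are equivalent.*

1. *Some proper $C^1$ geodesic loss has a strictly increasing point loss on $[0,\Delta]$.*
2. *Some smooth, strictly increasing $\mathcal F$ makes $S_{\mathcal F}$ strictly proper.*
3. *$\rho=\Delta$.*

Manifolds with $\rho=\Delta$ are called Blaschke manifolds. Their fundamental group has order at most two (Besse, 1978), so no choice of metric repairs a torus. The Blaschke conjecture says that they are the standard spheres and projective spaces. A proof has been announced (OpenAI, 2026); we do not use it.

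### 3.3 Energy Scores with Rough Transforms

Transforms such as $t^\alpha$ with $\alpha<1$ are not $C^1$. The next theorem assumes no differentiability anywhere.

**Theorem 3.**

*(A) If $S_{\mathcal F}$ is proper and $\mathcal F(t)=O(t^\alpha)$ as $t\to0$ for some $\alpha>1/2$, then $\mathcal F$ is constant on $[\rho,\Delta]$.*

*(B) Suppose that $n\ge3$ and that $\{v:k(v)\le n-3\}$ is dense in $SM$. Then every continuous $\mathcal F$ with $S_{\mathcal F}$ proper is constant on $[\rho,\Delta]$.*

*(C) There are a closed surface with $\rho<\Delta$ and a strictly proper $S_{\mathcal F}$ on it such that $\mathcal F(t)=O(t^{1/2})$ and $\mathcal F$ is strictly increasing on $[\rho,\Delta]$.*

Part (B) covers, for example, all nonpositively curved $M$ with $n\ge3$, since there $k\equiv0$.

### 3.4 Removing the Horizon

Let $\epsilon_m=\sup_Q\mathbf E\,W_1(\widehat Q_m,Q)$. This tends to zero on every compact metric space.

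**Theorem 4.** *Parts (A)–(C) hold on every compact metric space.*

*(A) $S^\star$ is strictly proper and 1-Lipschitz in $y$, and $S^\star(\delta_x,y)=\mathrm d(x,y)$.*

*(B) $S_m^\star$ is an $m$-draw loss in the sense of Definition 1, with point loss $\phi(t)=t$. It satisfies $S^\star_m(Q,Q)\le S^\star_m(P,Q)+\epsilon_m$ for all $P,Q$.*

*(C) Suppose that the generator class is correctly specified and that $\widetilde g_m$ minimizes $\mathbf E\,S_m^\star(P_g(\cdot|X),Y)$. Then*
$$\mathbf E\,W_1\big(P_{\widetilde g_m}(\cdot|X),P_{Y|X}\big)\to0\qquad(m\to\infty).$$
*On a closed manifold, this error is $O(\epsilon_m^{1/3}\log(1/\epsilon_m))$.*

*(D) Fix $m$. If a continuous $L$ on $[0,\infty)^{m(m+1)/2}$ gives a proper loss on every finite metric space, then its point loss is constant. In particular, it is not strictly proper on any space with at least two points.*

## 4 Applications

### 4.1 Multivariate Angles

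Let $M=\mathbb R^n/\mathcal L$ be a flat torus, with dual lattice $\mathcal L^*=\{\xi:\xi\cdot\mathcal L\subseteq2\pi\mathbb Z\}$. Here $\rho$ is half the length of a shortest nonzero lattice vector.

**Corollary 2.** *Let $\mathcal F$ be continuous. If $n=2$, assume also that $\mathcal F(t)=O(t^\alpha)$ for some $\alpha>1/2$. Then $S_{\mathcal F}$ is proper if and only if $\mathcal F$ is constant on $[\rho,\Delta]$ and*
$$\int_{|w|\le\rho}\big(\mathcal F(\rho)-\mathcal F(|w|)\big)\cos(\xi\cdot w)\,dw\ge0\qquad\text{for all }\xi\in\mathcal L^*\setminus\{0\}.$$
*It is strictly proper if and only if, in addition, all these inequalities are strict.*

For $n$ angles we have $\rho=\pi$ and $\Delta=\pi\sqrt n$. The outcomes within the horizon of a point forecast occupy the fraction $\pi^{n/2}/(2^n\Gamma(n/2+1))$ of the torus. This decays faster than exponentially in $n$.

### 4.2 Object Pose Estimation

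Give $SO(3)$ the rotation-angle distance. An object with finite symmetry group $G$ has pose space $SO(3)/G$. Its diameter is at most $\pi$, while conjugate points first occur at length $2\pi$. Thus $k\equiv0$ and Theorem 3(B) applies.

For $l$-fold symmetry about one axis, $\rho=\pi/l$ and $\Delta=\pi$. Every proper energy score is therefore flat beyond $180^\circ/l$.

## 5 Discussion

The injectivity radius is the exact range over which proper $C^1$ geodesic losses can rank point forecasts. On the circle and on spheres it equals the diameter, so the restriction is invisible there. Where it is smaller, engression can accept a short range, use information other than mutual distances, or let the number of draws grow.

Three limitations remain.

- Theorem 1 concerns point forecasts. We do not claim that a loss with many draws ignores long distances when the forecast is diffuse.
- We do not know whether a nondifferentiable loss with many draws, such as a Lipschitz one, can cross the horizon on a fixed manifold. Nor do we know whether Theorem 3(B) needs its condition on $k$.
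- We give no efficient algorithm for $S^\star_m$, and we do not claim that the rate in Theorem 4(C) is optimal.

# Appendix

## A Mathematical Proofs

### A.1 Cited Results

Expressions such as $p+ha$ refer to local coordinates, and geodesics have unit speed.

**(R1) First variation** (see Burago, Burago and Ivanov, 2001, Section 4.5). Let $r=\mathrm d(p,z)>0$. As $h\downarrow0$,
$$\mathrm d(p+ha,z+hb)=r+h\Lambda_z(a,b)+o(h),\qquad \Lambda_z(a,b)=\min_\gamma\{\langle\dot\gamma(r),b\rangle-\langle\dot\gamma(0),a\rangle\}.$$
The minimum runs over the minimizing geodesics from $p$ to $z$.

**(R2) Cut loci** (Hebda, 1987; Itoh and Tanaka, 1998). The cut locus of $p$ is the union of a smooth hypersurface contained in $\Sigma_p$, possibly empty, and a set of $(n-1)$-dimensional Hausdorff measure zero.

**(R3) Wiedersehen manifolds** (Green, Berger, Kazdan, Weinstein and Yang; see Besse, 1978, and Yang, 1980). If the cut locus of every point of $M$ is a single point, then $M$ is a round sphere.

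**(R4) Fourier integral operators** (Hörmander, 1971; Sogge, 1993, Chapter 6). Let $\varphi$ be smooth on an open subset of $M\times M$. Suppose that the bordered determinant
$$\det\begin{pmatrix}0&\nabla_y\varphi^\top\\ \nabla_x\varphi&\nabla_x\nabla_y\varphi\end{pmatrix}$$
is nonzero on $\{\varphi=0\}$. Let $a(x,y,\theta)$ be a symbol of order $\mu$ in $\theta\in\mathbb R$, with $(x,y)$-support compact in that set. Then the kernel $\int e^{i\theta\varphi}a\,d\theta$ maps $H^s$ boundedly to $H^{s+(n-1)/2-\mu}$. The bounds are locally uniform in smooth families.

We also use that, near the diagonal of a chart,
$$\mathrm d(x,y)=|\Theta(x,y)(y-x)|.\tag{A.1}$$
Here $\Theta$ is a smooth positive definite matrix and $\Theta(x,x)^2$ is the metric. This is Taylor's formula for the smooth function $\mathrm d^2$.

### A.2 Auxiliary Lemmas

The first lemma is the usual second-order form of propriety (Savage, 1971; Dawid, 2007). We extend $S$ polynomially to signed measures.

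**Lemma A.1.** *Let $S$ be a proper $m$-draw loss and $P$ a probability measure. Then*
$$B_P(\tau,\sigma)=-\frac{d}{ds}S(P+s\tau,\sigma)\Big|_{s=0}$$
*is a symmetric positive semidefinite bilinear form on balanced measures.*

*Proof.* Suppose first that $P\ge\epsilon(|\tau|+|\sigma|)$ for some $\epsilon>0$. Consider the polynomial
$$G(u,v)=S(P+u_1\tau+u_2\sigma,\;P+v_1\tau+v_2\sigma).$$
For $v$ near $0$, the function $G(\cdot,v)$ has a local minimum at $v$. So $\nabla_uG(v,v)=0$ and $\nabla_u^2G(0,0)\succeq0$. Differentiating the first identity gives $-\nabla_u\nabla_vG(0,0)=\nabla_u^2G(0,0)$. The left side is the matrix of $B_P$ on the pair $(\tau,\sigma)$.

For general $P$, mix it with the normalization of $|\tau|+|\sigma|$ and let the mixing weight tend to zero. ∎

The next lemma follows the analysis of conjugate loci by Warner (1965) and Itoh and Tanaka (1998).

**Lemma A.2.**

*(A) If $v\in S_pM$ and $k(v)\le n-2$, then every neighbourhood of $\zeta(v)$ contains a smooth submanifold $E\subseteq\Sigma_p$ with $n-1-k(v)\le\dim E\le n-1$.*

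*(B) Let $J$ be an open interval such that $k=n-1$ on $c^{-1}(J)$, and let $r\in J\cap c(S_pM)$. Then the cut locus of $p$ is a single point, and $r=\Delta$.*

*Proof.* We first study an open set $\Omega\subseteq S_pM$ on which $k$ equals a constant $k_0\ge1$.

For $v\in\Omega$, the Jacobian determinant of $\exp_p$ at $tv$ vanishes at $t=c(v)$ to order exactly $k_0$. This is a standard property of Jacobi fields. Apply the implicit function theorem to its $(k_0-1)$-th derivative in $t$. Since $c$ is continuous, it follows that $c$ is smooth on $\Omega$.

The kernels $V_v\subseteq T_vS_pM$ of $d\exp_p$ at $c(v)v$ thus form a smooth distribution of rank $k_0$. Writing $\gamma_v(t)=\exp_p(tv)$, we have
$$d\zeta(w)=dc(w)\,\dot\gamma_v(c(v))+c(v)\,d\exp_p(w).$$
The two terms are orthogonal by the Gauss lemma.

We claim that $dc=0$ on $V_v$. Otherwise there is a curve $v(s)$, $0\le s\le s_0$, tangent to the distribution, along which $c$ has positive derivative. The curve $\zeta(v(s))$ has speed $\frac d{ds}c(v(s))$. Follow $\gamma_{v(0)}$ to its cut point and then follow this curve. The total length is $c(v(s_0))=\mathrm d(p,\zeta(v(s_0)))$. The path is therefore a minimizing geodesic that extends $\gamma_{v(0)}$ past its cut time, a contradiction.

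Hence $\ker d\zeta=V_v$, and $\zeta$ has constant rank $n-1-k_0$ on $\Omega$.

*Proof of (A).* Let $U$ be an open neighbourhood of $\zeta(v)$. Let $k_0\le k(v)$ be the minimum of $k$ on $\zeta^{-1}(U)\cap S_pM$. As $k$ is upper semicontinuous, the minimum is attained on an open set $\Omega$.

If $k_0\ge1$, the rank theorem shows that $\zeta$ maps a small open subset of $\Omega$ onto a submanifold of dimension $n-1-k_0$. The fibres have positive dimension, so this submanifold lies in $\Sigma_p$.

If $k_0=0$, then $\zeta(\Omega)$ contains a diffeomorphic image of the radial graph of $c$ over an open set. That graph has positive $(n-1)$-dimensional measure, because radial projection is Lipschitz on it. By (R2), $U$ meets a smooth hypersurface contained in $\Sigma_p$.

*Proof of (B).* With $k_0=n-1$, the first part shows that $c$ and $\zeta$ are locally constant on $S_pM\cap c^{-1}(J)$. So $\{v\in S_pM:c(v)=r\}$ is nonempty, open and closed. It is therefore all of $S_pM$, and $\zeta$ equals a constant $q$ there.

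Every $x$ then lies on a minimizing geodesic from $p$ to $q$. Hence, for all $x,y$,
$$2\mathrm d(x,y)\le\mathrm d(x,p)+\mathrm d(p,y)+\mathrm d(x,q)+\mathrm d(q,y)=2r.\qquad∎$$

We now fix the test measures. Let $E\subseteq\Sigma_p$ be a submanifold of dimension $D\in\{1,\dots,n-1\}$, and let $q\in E$. Choose a chart around $q$, of diameter less than $\rho$, in which $E$ is a piece of $\mathbb R^D\times\{0\}$ and the metric at $q$ is Euclidean. For $a,b\in\mathbb R^n$, $\chi\in C_c^\infty(E)$ and an integer $N\ge1$, put
$$\tau_h=\delta_{p+ha}-\delta_p,\qquad \sigma_h=\sum_{j=0}^N(-1)^{N-j}\binom Nj\int_E\delta_{z+jhb}\,\chi(z)\,dz.\tag{A.2}$$
Both measures are balanced. Constants below may depend on $a$, $b$ and $\chi$.

**Lemma A.3.** *Let $f$ be $C^1$ near $\mathrm d(p,q)$ in $[0,\Delta]$, and fix $N$. Suppose that $\iint f(\mathrm d)\,d\tau_h\,d\sigma_h=o(h)$ for all $a,b$ and all $\chi$ supported in some fixed neighbourhood of $q$. Then $f'(\mathrm d(p,q))=0$.*

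*Proof.* By (R1) and dominated convergence,
$$\int f'(\mathrm d(p,z))\,\Xi_z(a,b)\,\chi(z)\,dz=0,\qquad \Xi_z(a,b)=\sum_{j=0}^N(-1)^{N-j}\binom Nj\big[\Lambda_z(a,jb)-\Lambda_z(0,jb)\big].$$
Thus $f'(\mathrm d(p,z))\,\Xi_z(a,b)=0$ for almost every $z$ near $q$ and all rational $a,b$. By continuity in $(a,b)$, it holds at these $z$ for all $a,b$.

Let $\gamma_1\neq\gamma_2$ be minimizing geodesics from $p$ to $z$, of length $r$. Take $a=\dot\gamma_1(0)$ and $b=-u\dot\gamma_2(r)$ with $u>0$. The bracket equals $-1$ for $j=0$. For $j\ge1$ it equals
$$\min_\gamma\big\{ju\,(1-\langle\dot\gamma(r),\dot\gamma_2(r)\rangle)-\langle\dot\gamma(0),a\rangle\big\}.$$
As $u\to\infty$, the minimizers converge to $\gamma_2$, and this tends to $-\langle\dot\gamma_2(0),a\rangle$. Hence
$$\Xi_z(a,b)\to(-1)^N\big(\langle\dot\gamma_2(0),\dot\gamma_1(0)\rangle-1\big)\ne0.$$
So $f'(\mathrm d(p,z))=0$ for almost every $z$ near $q$, and continuity finishes the proof. ∎

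In the next two lemmas, $S_{\mathcal F}$ is proper. By (2.1), $B$ is positive semidefinite on balanced measures. Mapping $x$ to $(\delta_x-\delta_{x_0})/\sqrt2$ gives a continuous map $\Phi$ into a separable Hilbert space with $\|\Phi(x)-\Phi(y)\|^2=\mathcal F(\mathrm d(x,y))$.

Put $\omega(t)=\max_{s\le\min(t,\Delta)}\mathcal F(s)$. Subdividing a minimizing geodesic and using the triangle inequality for $\Phi$ gives
$$\omega(ut)\le\lceil u\rceil^2\omega(t)\qquad(u>0).\tag{A.3}$$

On spheres, differentiability statements like the following one are due to Ziegel (2014). The proof is in the spirit of the regularity of distance measures (Mattila and Sjölin, 1999).

**Lemma A.4.** *If $n\ge3$, or if $n=2$ and $\omega(t)=O(t^\alpha)$ with $\alpha>1/2$, then $\mathcal F\in C^1(0,\Delta)$.*

*Proof.* Fix $r\in(0,\Delta)$. Choose $p,q$ at distance $r$ in the interior of a longer minimizing geodesic. Then $\mathrm d$ is smooth near $(p,q)$.

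There, $y\mapsto(\mathrm d(x,y),-\nabla_x\mathrm d(x,y))\in\mathbb R\times S_xM$ is the polar coordinate map, a local diffeomorphism. The $y$-derivatives of $\nabla_x\mathrm d$ are orthogonal to $\nabla_x\mathrm d$. These two facts show that the bordered matrix of $\mathrm d$ has trivial kernel.

Take a smooth cutoff $a\ge0$ near $(p,q)$ with $a(p,q)>0$. Let $T_t$ be the operator with kernel $a(x,y)\,\delta(t-\mathrm d(x,y))$. Put $s=0$ if $n\ge3$ and $s=1/4$ if $n=2$. By (R4) with $\mu=0$ and $\mu=1$, both $T_t$ and $\partial_tT_t$ map $H^s$ to $H^{-s}$, uniformly for $t$ near $r$. By density of smooth functions, $t\mapsto\langle T_tf,f\rangle$ is $C^1$ near $r$, with $C^1$ norm at most $C\|f\|_{H^s}^2$.

The coordinates $\Phi_j$ of $\Phi$ satisfy $\sum_j\|\Phi_j\|_{H^s}^2<\infty$. For $s=0$ this holds because $\Phi$ is bounded. For $n=2$, the squared Gagliardo seminorms sum to $\iint\mathcal F(\mathrm d)\,\mathrm d^{-5/2}$, which is finite since $\alpha>1/2$.

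Finally,
$$\mathcal F(t)\langle T_t1,1\rangle=\big\langle T_t1+T_t^*1,\|\Phi\|^2\big\rangle-2\sum_j\langle T_t\Phi_j,\Phi_j\rangle.$$
The functions $T_t1$ and $T_t^*1$ are smooth in all variables, and $\langle T_r1,1\rangle>0$. The series converges in $C^1$, so $\mathcal F$ is $C^1$ near $r$. ∎

**Lemma A.5.** *Take $N=n+2$ in (A.2). There is a neighbourhood of $q$ such that, for all $\chi$ supported in it and all $b$,*
$$B(\sigma_h,\sigma_h)=O\big(h^D\omega(h)\big).$$

*Proof.* The total variation of $\sigma_h$ is bounded. So it suffices to bound $\int\mathcal F(\mathrm d(x,y))\,\sigma_h(dy)$ uniformly over $x=z_0+ihb$, where $z_0\in\operatorname{supp}\chi$ and $0\le i\le N$.

Choose $C_0\ge1$ with $N|b|/C_0\le1/100$, and put $t_l=2^lC_0h$. Insert into the $z$-integral a smooth partition of unity
$$1=\beta_0\Big(\frac{z-z_0}{t_0}\Big)+\sum_{l\ge1}\beta\Big(\frac{z-z_0}{t_l}\Big).$$
Here $\beta_0$ is supported in $\{|w|\le2\}$ and $\beta$ in $\{1/2\le|w|\le2\}$. By (A.3), the first piece contributes $O(h^D\omega(h))$.

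Now fix $t=t_l$ with $l\ge1$. Only $t\le2\operatorname{diam}(\operatorname{supp}\chi)$ can contribute. Write $z=z_0+tw$, so that $z+jhb=x+t(w+sb)$ with $s=(j-i)h/t$. This piece is an $N$-th finite difference, with step $h/t$, of
$$g(s)=t^D\int\mathcal F\big(tR(w,s)\big)\,\beta(w)\,\chi(z_0+tw)\,dw,\qquad R(w,s)=\frac{\mathrm d(x,x+t(w+sb))}{t}.$$

By (A.1), $R=|\Theta(x,x+t(w+sb))(w+sb)|$. On the region $1/4\le|w|\le4$, $|s|\le N/C_0$, all derivatives of $R$ are bounded uniformly in $x$ and $t$. The radial derivative of $R$ in $w$ is at least $1/2$ there, once $h$ and the neighbourhood of $q$ are small. The required size of the neighbourhood does not depend on $b$, because $|sb|\le1/100$.

Changing variables from $w$ to $(R,w/|w|)$ therefore gives
$$g(s)=t^D\int\mathcal F(tu)\,\kappa(u,s)\,du.$$
The function $\kappa$ is smooth, is supported in $0\le u\le C$, and has uniformly bounded derivatives. Derivatives in $s$ now fall on $\kappa$ and not on $\mathcal F$. By (A.3),
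$$|g^{(N)}|\le Ct^D\omega(Ct)\le C't^D(t/h)^2\omega(h).$$
The finite difference is thus $O\big(h^D\omega(h)(h/t)^{N-D-2}\big)$. Since $N-D-2\ge1$, the sum over $l$ is $O(h^D\omega(h))$. ∎

For $\nu>0$ and $s=\nu+n/2$, let $\kappa_\nu$ be the Matérn function, defined by
$$\kappa_\nu(|w|)=C_\nu\int_{\mathbb R^n}e^{iw\cdot\xi}(1+|\xi|^2)^{-s}\,d\xi,\qquad\kappa_\nu(0)=1.$$
Then $\kappa_{1/2}(t)=e^{-t}$ and $1-\kappa_{1/4}(t)=O(t^{1/2})$. Fix a smooth nonincreasing $\chi_0$ that equals $1$ near $0$ and vanishes on $[\rho/2,\infty)$. For $\nu=1/2$, the symbol computation in the next lemma is that of Gimperlein et al. (2022, Theorem 1.1).

**Lemma A.6.** *For each small $\epsilon>0$ there is $c_\epsilon>0$ such that all finite signed measures $\sigma$ satisfy*
$$\iint\chi_0(\mathrm d)\,\kappa_\nu(\mathrm d/\epsilon)\,d\sigma\,d\sigma\ge c_\epsilon\|\sigma\|_{H^{-s}}^2.$$

*Proof.* By (A.1), near the diagonal the kernel equals
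$$C_\nu\int e^{i(x-y)\cdot\xi/\epsilon}\,\chi_0(\mathrm d)\,(\det\Theta)^{-1}\big(1+|\Theta^{-1}\xi|^2\big)^{-s}d\xi.$$
Away from the diagonal it is smooth, and all its derivatives are $O(\epsilon^\infty)$. After division by $\epsilon^n$, it is therefore a semiclassical pseudodifferential operator of order $-2s$. Its principal symbol is a positive multiple of $(1+|\xi|_x^2)^{-s}$, where $|\cdot|_x$ is the Riemannian norm.

The semiclassical Gårding inequality for positive elliptic symbols (Zworski, 2012) gives the bound for smooth densities when $\epsilon$ is small. Since $s>n/2$, the heat regularizations of a measure converge to it both weakly and in $H^{-s}$. This gives the general case. ∎

### A.3 Proof of Theorem 1

We first show that
$$\phi'(\mathrm d(p,q))=0\quad\text{whenever $q$ lies on a submanifold }E\subseteq\Sigma_p\text{ with }1\le\dim E\le n-1.\tag{A.4}$$

Use (A.2) with $N=1$. Put $p_h=p+ha$ and $P_t=\delta_p+t\tau_h$ for $t\in[0,1]$. Then
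$$\iint\phi(\mathrm d)\,d\tau_h\,d\sigma_h=S(P_1,\sigma_h)-S(P_0,\sigma_h)=-\int_0^1B_{P_t}(\tau_h,\sigma_h)\,dt.$$
By Lemma A.1 and the Cauchy–Schwarz inequality,
$$\Big|\iint\phi(\mathrm d)\,d\tau_h\,d\sigma_h\Big|\le\int_0^1\sqrt{B_{P_t}(\tau_h,\tau_h)\,B_{P_t}(\sigma_h,\sigma_h)}\,dt.\tag{A.5}$$

The form $B_{P_t}$ has a kernel. It is obtained by placing the outcome at $y$, one draw at $x$, and each remaining draw at $p$ or $p_h$. So it equals $G_t(w(x,y))$, where
$$w(x,y)=\big(\mathrm d(x,y),\mathrm d(x,p),\mathrm d(x,p_h),\mathrm d(y,p),\mathrm d(y,p_h),\mathrm d(p,p_h)\big).$$
Here $G_t$ is a combination, with coefficients polynomial in $t$, of finitely many $C^1$ functions on $[0,\Delta]^6$ that do not depend on $h$. The gradients $\nabla G_t$ are therefore bounded and equicontinuous. In particular, $B_{P_t}(\tau_h,\tau_h)=O(h)$ uniformly in $t$.

For $z,z'\in E$ and $i,j\in\{0,1\}$, write $w_{ij}=w(z+ihb,z'+jhb)$. These four vectors lie within $O(h)$ of one another. Hence, uniformly in $t,z,z'$,
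$$\sum_{i,j}(-1)^{i+j}G_t(w_{ij})=\nabla G_t(w_{00})\cdot\sum_{i,j}(-1)^{i+j}w_{ij}+o(h).$$
The last five coordinates of the alternating sum on the right vanish, because each depends on at most one of $i,j$. The first coordinate is
$$\sum_{i,j}(-1)^{i+j}\mathrm d(z+ihb,z'+jhb).$$
It is uniformly $O(h)$. It is $o(h)$ for each $z\ne z'$, because $\mathrm d$ is smooth where $0<\mathrm d<\rho$.

Integrate against $\chi(z)\chi(z')\,dz\,dz'$. The diagonal is a null set since $D\ge1$, so dominated convergence gives $B_{P_t}(\sigma_h,\sigma_h)=o(h)$ uniformly in $t$. Thus (A.5) is $o(h)$, and Lemma A.3 proves (A.4).

*Proof of (A).* Suppose that $\phi'\neq0$ on a nonempty open interval $J\subseteq(\rho,\Delta)$. If some $v$ had $c(v)\in J$ and $k(v)\le n-2$, then Lemma A.2(A) would contradict (A.4). So $k=n-1$ on $c^{-1}(J)$. Every $r\in J$ is a value of $c$, and Lemma A.2(B) gives $r=\Delta$, a contradiction. Hence $\phi'=0$ on $(\rho,\Delta)$.

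*Proof of (B).* Suppose that $\phi'(\Delta)\ne0$. By (A), $\rho=\Delta$, so $c\equiv\Delta$. Lemma A.2(A) and (A.4) force $k\equiv n-1$. By Lemma A.2(B), every cut locus is a single point. By (R3), $M$ is a round sphere. ∎

### A.4 Proof of Theorem 2

Apply Lemma A.6 with $\nu=1/2$ and $s=(n+1)/2$, and fix $\epsilon$. Choose smooth nonincreasing functions $\chi_1,\chi_2,\dots$, each equal to $1$ near $0$ and to $0$ near $[\rho,\infty)$. Arrange that every $t\in(0,\rho)$ has $\chi_j'(t)<0$ for some $j$.

Each kernel $\chi_j(\mathrm d)$ is smooth on $M\times M$, so it defines a bounded form on $H^{-s}$. Choose $\delta_j>0$ so small that $\sum_j\delta_j\chi_j$ converges in $C^\infty$ and the norms of the forms $\delta_j\chi_j(\mathrm d)$ sum to at most $c_\epsilon/2$. Put
$$\psi(t)=\chi_0(t)e^{-t/\epsilon}+\sum_{j\ge1}\delta_j\chi_j(t),\qquad\mathcal F=\psi(0)-\psi.$$
Then $\mathcal F'>0$ on $[0,\rho)$. For balanced $\sigma$,
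$$B(\sigma,\sigma)=\iint\psi(\mathrm d)\,d\sigma\,d\sigma\ge\tfrac12c_\epsilon\|\sigma\|^2_{H^{-s}}.$$
The claim follows from (2.1). ∎

### A.5 Proof of Theorem 3

In cases (A) and (B), Lemma A.4 gives $\mathcal F\in C^1(0,\Delta)$. Let $q\in E\subseteq\Sigma_p$ be as in (A.2), with $\mathrm d(p,q)<\Delta$ and $N=n+2$. By (A.3), $B(\tau_h,\tau_h)=O(\omega(h))$. Lemma A.5 and the Cauchy–Schwarz inequality give
$$\iint\mathcal F(\mathrm d)\,d\tau_h\,d\sigma_h=O\big(h^{D/2}\omega(h)\big).\tag{A.6}$$

*Proof of (A).* Since $\alpha>1/2$, (A.6) is $o(h)$ for every $D\ge1$. By Lemma A.3, (A.4) holds for $\mathcal F$ at all distances below $\Delta$. The proof of Theorem 1(A) used nothing else.

*Proof of (B).* Since $\omega(h)\to0$, (A.6) is $o(h)$ for every $D\ge2$. Let $k(v)\le n-3$ and $c(v)<\Delta$. Lemma A.2(A) provides submanifolds with $D\ge2$ arbitrarily close to $\zeta(v)$. Lemma A.3 and continuity then give $\mathcal F'(c(v))=0$. These values of $c(v)$ are dense in $(\rho,\Delta)$, so $\mathcal F'$ vanishes there.

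*Proof of (C).* Let $M$ be the quotient by $x\mapsto-x$ of the spheroid with semi-axes $1,1,1+\epsilon_0$, where $\epsilon_0>0$ is small. The equator projects to a closed geodesic of length $\pi$, so $\rho\le\pi/2$. The pole is farther than $\pi/2$ from the equator, so $\rho<\Delta$.

Let $\widetilde{\mathrm d}$ be the distance on the spheroid. In local lifts, $\mathrm d=\min(d_1,d_2)$ with $d_1=\widetilde{\mathrm d}(x,y)$ and $d_2=\widetilde{\mathrm d}(x,-y)$. For small $\epsilon_0$, Klingenberg's estimate shows that the spheroid has injectivity radius above $3$, while $\min(d_1,d_2)<2$. Thus $\mathrm d$ is smooth away from the diagonal and from $\{d_1=d_2\}$. Both $d_1$ and $d_2$ are smooth near the latter set.

Put $\varphi=d_2-d_1$. When $\epsilon_0=0$ we have $\varphi=\pi-2d_1$, whose bordered determinant is nonzero on $\{\varphi=0\}$, as in Lemma A.4. By compactness, this persists for small $\epsilon_0$.

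Let $\eta$ be smooth and nondecreasing, zero near $0$, with $\eta'=1$ on $[\rho,\infty)$. Near $\{\varphi=0\}$,
$$\eta(\mathrm d)=\eta(d_2)-a\max(\varphi,0),\qquad a=\int_0^1\eta'(d_1+u\varphi)\,du.$$
Up to a smooth function, $\max(\varphi,0)$ equals $\int e^{i\theta\varphi}b(\theta)\,d\theta$ with $b$ a symbol of order $-2$. By (R4) and a partition of unity, the kernel $\eta(\mathrm d)$ maps $H^{-5/4}$ boundedly to $H^{5/4}$.

Now apply Lemma A.6 with $\nu=1/4$, so that $s=5/4$. For small $\delta>0$, the transform
$$\mathcal F(t)=1-\chi_0(t)\kappa_{1/4}(t/\epsilon)+\delta\eta(t)$$
satisfies $B(\sigma,\sigma)\ge\frac12c_\epsilon\|\sigma\|^2_{H^{-5/4}}$ for balanced $\sigma$. It is $O(t^{1/2})$ and strictly increasing on $[\rho,\Delta]$. ∎

### A.6 Proof of Theorem 4

*Proof of (A).* The Lipschitz property and the value at point forecasts follow from the definition.

Fix $\lambda$ and $P$, with support $A$. Every $s_\mu$ is 1-Lipschitz, so $S_\lambda(P,\cdot)=s_{P,\lambda}$ on $A$. Put $H_\lambda(P)=S_\lambda(P,P)$.

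Each $f\in\mathcal K(A)$ extends to an element of $\mathcal K(M)$, namely
$$y\mapsto\min\Big\{\Delta,\ \min_{x\in A}[f(x)+\mathrm d(x,y)]\Big\}.$$
Conversely, restriction to $A$ followed by truncation at $\operatorname{diam}A$ maps $\mathcal K(M)$ into $\mathcal K(A)$ and increases no value. Therefore $H_\lambda(P)$ is also the minimum of $\int s_\mu\,dP$ over probability measures on $\mathcal K(M)$.

Let $\mu$ be the minimizer on $\mathcal K(M)$ obtained by extension. As $s_\mu$ is 1-Lipschitz, $s_\mu\le S_\lambda(P,\cdot)$ on $M$. So for every $Q$,
$$H_\lambda(Q)\le\int s_\mu\,dQ\le S_\lambda(P,Q).$$
Thus $\mathcal E_\lambda(P,Q):=S_\lambda(P,Q)-H_\lambda(Q)\ge0$, and $S_\lambda$ is proper.

For strictness we use one step of Blahut's iteration. Define
$$\pi_Q(dy,df)=e^{(s_\mu(y)-f(y))/\lambda}\,Q(dy)\,\mu(df).$$
This is a probability measure with first marginal $Q$. Its second marginal is $\mu_Q=w\mu$, where $w$ is bounded above and away from zero. By Jensen's inequality,
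$$s_{\mu_Q}(y)=s_\mu(y)-\lambda\log\int w\,\pi_Q(df|y)\le s_\mu(y)-\lambda\int\log w\;\pi_Q(df|y).$$
Integrate against $Q$ and use $H_\lambda(Q)\le\int s_{\mu_Q}\,dQ$. This gives
$$\lambda\,\mathrm{KL}(\mu_Q\|\mu)\le\mathcal E_\lambda(P,Q).$$
In particular, the second marginal of $\pi_P$ is $\mu$. Also, $\mathrm{KL}(\pi_Q\|Q\otimes\mu)\ge0$ gives $\int f(y)\,d\pi_Q\le S_\lambda(P,Q)$.

Draw $(f,f')$ from a maximal coupling of $\mu$ and $\mu_Q$. Then draw $Z\sim\pi_P(\cdot|f)$ and $Z'\sim\pi_Q(\cdot|f')$, so that $Z\sim P$ and $Z'\sim Q$. On the event $f=f'$, we have $\mathrm d(Z,Z')\le f(Z)+f'(Z')$. Pinsker's inequality bounds the probability of the other event, and we obtain
$$W_1(P,Q)\le H_\lambda(P)+H_\lambda(Q)+\mathcal E_\lambda(P,Q)+\Delta\sqrt{\mathcal E_\lambda(P,Q)/(2\lambda)}.$$

Let $\mathcal N(\delta)$ be the covering number of $M$. The uniform distribution on the functions $\mathrm d(\cdot,z)$, with $z$ in a minimal $\delta$-net, shows that
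$$H_\lambda\le\bar H(\lambda):=\inf_{\delta>0}\{\delta+\lambda\log\mathcal N(\delta)\}.$$
This tends to $0$ as $\lambda\to0$.

Put $R=S^\star(P,Q)-S^\star(Q,Q)\ge0$. Then $\mathcal E_{2^{-j}}(P,Q)\le j(j+1)R$, so for every $j\ge1$,
$$W_1(P,Q)\le\Psi_j(R):=2\bar H(2^{-j})+j(j+1)R+\Delta\sqrt{2^{j-1}j(j+1)R}.\tag{A.7}$$
If $R=0$, letting $j\to\infty$ gives $P=Q$.

*Proof of (B).* The value $S^\star(\widehat P_m,y)$ depends only on the mutual distances. To check continuity, regard $\mathcal K$ as a subset of $\mathbb R^m$ determined by a pseudometric on $\{1,\dots,m\}$.

Suppose that two pseudometrics $d,d'$ differ by at most $\epsilon$, and let $f\in\mathcal K(d)$. The function $i\mapsto\min_j\{f(j)+\epsilon+d'(i,j)\}$, truncated at the $d'$-diameter, lies in $\mathcal K(d')$ and is within $\epsilon$ of $f$. Hence the convex hull of the vectors $(e^{-f(i)/\lambda})_i$ varies continuously in the Hausdorff metric. The unique maximizer of $\sum_i\log u_i$ over this hull is then continuous as well.

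The series defining $S^\star$ converges uniformly. So the loss is continuous on the compact set of realizable distance vectors, and Tietze's theorem extends it to the cube.

Propriety of $S^\star$ gives $S_m^\star(P,Q)\ge S^\star(Q,Q)$. The Lipschitz property and propriety give
$$S^\star(\widehat Q_m,Q)\le S^\star(\widehat Q_m,\widehat Q_m)+W_1(\widehat Q_m,Q)\le S^\star(Q,\widehat Q_m)+W_1(\widehat Q_m,Q).$$
Taking expectations yields
$$S_m^\star(Q,Q)\le S^\star(Q,Q)+\epsilon_m,\tag{A.8}$$
and (B) follows. Rounding to a $\delta$-net shows that $\epsilon_m\le2\delta+\Delta\sqrt{\mathcal N(\delta)/m}$, so $\epsilon_m\to0$.

*Proof of (C).* Write $P_x=P_{\widetilde g_m}(\cdot|x)$ and $Q_x=P_{Y|X=x}$. Put $R(x)=S_m^\star(P_x,Q_x)-S^\star(Q_x,Q_x)$. Minimality, correct specification and (A.8) give $\mathbf E\,R(X)\le\epsilon_m$.

Apply (A.7) to $Q_x$ and the empirical measure of $m$ draws from $P_x$. Since $W_1$ is convex and $\Psi_j$ is concave and increasing, averaging gives
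$$\mathbf E\,W_1(P_X,Q_X)\le\Psi_j(\epsilon_m)\qquad\text{for every }j.$$
Let $m\to\infty$ and then $j\to\infty$. On a closed manifold, $\bar H(\lambda)=O(\lambda\log(1/\lambda))$, and choosing $2^{-j}\asymp\epsilon_m^{1/3}$ gives the rate.

*Proof of (D).* Let $A$ be a finite subset of a closed manifold, and fix $\epsilon>0$. On $A\times\{1,\dots,K\}$, give distinct points $u=(x,i)$ and $u'=(x',i')$ the distance $\mathrm d(x,x')+\xi_{uu'}$. Here the $\xi_{uu'}=\xi_{u'u}$ are independent, with a common smooth density supported in $[\epsilon,2\epsilon]$. Every realization is a metric.

Write the propriety inequality on this space for the products of $P$ and $Q$ with the uniform law on $\{1,\dots,K\}$. Average over $\xi$ and let $K\to\infty$. The outcome and the draws are distinct with probability tending to one. Hence the smooth function $L_\epsilon(w)=\mathbf E\,L(w+\xi)$ gives a proper loss on $A$.

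Finitely supported measures are weakly dense, so $L_\epsilon$ is proper on every closed manifold. Apply Theorem 1 to flat two-dimensional tori with $\rho\to0$ and $\Delta\to\infty$. The point loss of $L_\epsilon$ is then constant on $[0,\infty)$. Letting $\epsilon\to0$ proves the claim. ∎

### A.7 Proof of Corollary 2

By Theorem 3, propriety forces $\mathcal F$ to be constant on $[\rho,\Delta]$. In that case, $\mathcal F(\rho)-\mathcal F(\mathrm d(x,y))$ is the periodization, evaluated at $x-y$, of
$$\psi(w)=\big(\mathcal F(\rho)-\mathcal F(|w|)\big)\mathbf 1_{\{|w|\le\rho\}}.$$
For balanced $\sigma$ whose density is a trigonometric polynomial,
$$B(\sigma,\sigma)=\operatorname{vol}(M)^{-1}\sum_{\xi\in\mathcal L^*\setminus\{0\}}\widehat\psi(\xi)\,|\widehat\sigma(\xi)|^2.$$
The densities $\cos(\xi\cdot x)$ show that the stated inequalities are necessary, in both the weak and the strict case.

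Conversely, if the coefficients are nonnegative, they are summable because the periodization is continuous. The formula then holds for all balanced measures, and (2.1) gives sufficiency in both cases. ∎
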